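# Bisection between lower and upper solutions in ordered Banach spaces

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper determines how fast an equation $u=Tu$ can be solved between a lower and an upper solution, when $T$ is increasing and its increments satisfy a Harnack inequality (relation (4) below). We work in a Banach lattice with unit and assume no uniqueness, convexity or nondegeneracy. A residual at most $\varepsilon$ is reached with $O(\log^2(1/\varepsilon))$ evaluations of $T$. If $T$ has a Lipschitz derivative, $O(\log(1/\varepsilon))$ evaluations and Newton-type steps suffice. The bounds do not involve the dimension, and both orders are optimal for deterministic methods. The Harnack inequality holds automatically for semilinear elliptic Dirichlet problems with Lipschitz nonlinearity on smooth bounded domains.

The classical way to use lower and upper solutions is successive approximation [1], which can take a number of steps of order $1/\varepsilon$. For convex mappings, Newton's method is also monotone and is much faster [13, 15]. For positive polynomial systems it eventually converges at least linearly, even to a degenerate solution [8]. Generalized quasilinearization extends the monotone Newton method to differences of convex functions [12].

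Buică and Precup [2] gave an abstract two-sided scheme which requires no differentiability. Its two sequences converge to the minimal and the maximal solution, and their quadratic estimate assumes that these coincide. Without that assumption the convergence can be as slow as $1/n$ (Remark 3). The obstacle is extremality: even for smooth scalar equations, approximating the minimal solution costs at least a constant times $\varepsilon^{-1/2}$ evaluations. We therefore keep two monotone sequences of lower and upper solutions, but allow them to pass over solutions, as scalar bisection does. The difficulty is that the midpoint of an order interval is in general neither a lower nor an upper solution.

The closest results concern the computation of Tarski fixed points in finite dimension. On the grid $\{1,\dots,N\}^d$, recursive bisection needs $O(\log^d N)$ evaluations [7]. Etessami, Papadimitriou, Rubinstein and Yannakakis [9] proved that order $\log^2N$ is necessary for $d=2$, and that extremal fixed points are exponentially harder to find. The exponent 2 suffices up to $d=4$ [5], but Chen, Gao, Li, Rubinstein and Yannakakis [4] showed that the optimal exponent grows like $\log d$. Thus monotonicity alone gives no polylogarithmic bound in a function space. For elliptic equations, Cal Neto and Tomei [3] use a Lyapunov–Schmidt reduction, which leaves a nonlinear problem whose dimension is the number of eigenvalues interacting with the nonlinearity. We know of no earlier polylogarithmic bound for general nonlinearities between ordered lower and upper solutions.

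Several ideas are borrowed. Dancer and Hess [6] proved that ordered fixed points of compact increasing maps are separated by a further fixed point or joined by a monotone orbit. This suggests that the problem is essentially one-dimensional, and Lemmas 2.1 and 2.2 give a constructive form of that picture. Bordered Newton systems are standard in continuation methods [11]. Our planar lower bound adapts the hidden path of [9] to Lipschitz maps satisfying (4), and the scalar lower bounds follow the pattern of [9, 14].

Throughout, accuracy means a small residual; Remark 2 shows that this cannot be replaced by the distance to a solution. Evaluations and linear solves are taken to be exact. The constants depend on the Harnack constant, which may be large.

## 2 Main results

The results consist of three lemmas, three theorems and a corollary. Lemma 2.1 turns a point with small residual into a nearby lower, upper or approximate solution. Lemma 2.2 finds such a point in the middle of an order interval. Together they give Theorem 2.1, the main result. Lemma 2.3 and Theorem 2.2 treat differentiable mappings, and Theorem 2.3 contains the lower bounds. Corollary 2.1 is the application to elliptic equations.

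Let $X$ be a Banach lattice with unit $e$, so that $\|w\|=\inf\{t\ge0: |w|\le te\}$. Examples are $\mathbb R^d$, $C(\overline\Omega)$ and $L^\infty(\Omega)$. Put
$$M(w)=\inf\{t: w\le te\},\qquad m(w)=\sup\{t: w\ge te\}.$$
The functional $M$ is sublinear, $|m(v)-m(w)|\le\|v-w\|$, and
$$m(v)+m(w)\le m(v+w)\le m(v)+M(w). \tag{1}$$

Let $\alpha_0\le\beta_0$, let $T:[\alpha_0,\beta_0]\to X$, and write $F(u)=Tu-u$. We call $u$ a *lower solution* if $F(u)\ge0$, an *upper solution* if $F(u)\le0$, and an *$\varepsilon$-solution* if $\|F(u)\|\le\varepsilon$. Our hypotheses are
$$F(\beta_0)\le0\le F(\alpha_0), \tag{2}$$
and, for some $H\ge1$, $0\le\eta<1$ and all $\alpha_0\le u\le v\le\beta_0$,
$$Tu\le Tv, \tag{3}$$
$$M(Tv-Tu)\le H\,m(Tv-Tu)+\eta\,M(v-u). \tag{4}$$

Condition (4) allows any number of solutions. It holds for every increasing real function and for every increasing contraction. It also holds, with $\eta=0$, for increasing $C^1$ maps of $\mathbb R^d$ satisfying $\partial_jT_i\le H\partial_jT_k$ for all $i,j,k$. We set
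$$K=\frac{1+H}{1-\eta}\ge2,$$
and note that
$$\frac{H}{1-\eta}+1\le K,\qquad \frac1{1-\eta}\le \frac K2,\qquad \eta\le1-\frac1K .$$

A *bracket* is an interval $[\alpha,\beta]\subset[\alpha_0,\beta_0]$ in which $\alpha$ is a lower solution and $\beta\ge\alpha$ is an upper solution. Its *width* is $W=M(\beta-\alpha)$ and its *gap* is $g=m(\beta-\alpha)$. The initial width is denoted by $W_0$. The map $T$ sends every bracket into itself, so every point of a bracket is a $W$-solution. By (1), for $z\in[\alpha,\beta]$,
$$m(\beta-z)\le g-m(z-\alpha). \tag{5}$$
Hence a lower or upper solution $z\in[\alpha,\beta]$ with
$$g/4\le m(z-\alpha)\le 3g/4 \tag{6}$$
gives a new bracket, $[z,\beta]$ or $[\alpha,z]$, with gap at most $3g/4$. It is the gap that we shall bisect.

Let $a(u)=\|F(u)^+\|$ and $b(u)=\|F(u)^-\|$, and define
$$Su=\begin{cases}u\vee Tu,& a(u)\ge b(u),\\ u\wedge Tu,& a(u)<b(u),\end{cases}
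\qquad P(u)=\min\{a(u)+Hb(u),\ b(u)+Ha(u)\}.$$
The map $S$ sends every bracket into itself, and $\|Su-u\|=\|F(u)\|\le P(u)$.

**Lemma 2.1** *Assume (2)–(4). If $Su$ is neither a lower nor an upper solution, then*
$$P(Su)\le P(u)-(1-\eta)\|F(u)\|\le(1-1/K)P(u). \tag{7}$$
*Consequently, for every $z\in[\alpha_0,\beta_0]$ and $\varepsilon>0$, the sequence $z,Sz,S^2z,\dots$ reaches a lower solution, an upper solution or an $\varepsilon$-solution in at most $1+K\log^+(P(z)/\varepsilon)$ steps. The first such point is within distance $KP(z)/2$ of $z$.*

**Proof.** By symmetry we may suppose that $a(u)\ge b(u)$. Since $H\ge1$, we then have $P(u)=a(u)+Hb(u)$. Let $v=Su=u+F(u)^+$ and $\mu=m(Tv-Tu)\ge0$. Then
$$F(v)=(Tv-Tu)-F(u)^-.$$
This identity and (4) give
$$a(v)\le H\mu+\eta\,a(u),\qquad F(v)\ge(\mu-b(u))e.$$
Since $v$ is not a lower solution, $\mu<b(u)$ and $b(v)\le b(u)-\mu$. Therefore
$$P(v)\le a(v)+Hb(v)\le\eta\,a(u)+Hb(u)=P(u)-(1-\eta)a(u).$$
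As $a(u)=\|F(u)\|\ge P(u)/(1+H)$, we obtain (7).

Until the sequence stops, $\varepsilon<P(S^jz)\le\exp(-j/K)P(z)$, which bounds the number of steps. Sum the first inequality in (7) over all steps but the last, and use $(1-\eta)\|F\|\le P$ for the last one. The total length of the steps is then at most $P(z)/(1-\eta)\le KP(z)/2$. $\square$

**Lemma 2.2** *Assume (2)–(4). Let $[\alpha,\beta]$ be a bracket with $0<W\le2Kg$. Let $0<\theta\le1/(32K^2)$ and $\tau=\theta g$. With at most $CK/\theta$ evaluations of $T$, where $C$ is an absolute constant, one finds either*

*(a) a bracket contained in $[\alpha,\beta]$ with gap at most $(1-\theta)g$, or*

*(b) a point $z\in[\alpha,\beta]$ such that*
$$-\tau e\le F(z)\le2K\tau e,\qquad \frac g2\le m(z-\alpha)\le\frac g2+\frac g{32},\qquad m(\beta-z)\ge\frac g{8K}. \tag{8}$$

**Proof.** We first make the residuals of the endpoints small. Let $J=\lceil K\log(2K/\theta)\rceil$, so that $\eta^JW\le\tau$ and $J=O(K/\theta)$. Put $\bar\alpha=T^J\alpha$ and $\bar\beta=T^J\beta$.

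If the bracket $[T\bar\alpha,T\bar\beta]$ has gap at most $g-\tau$, we have (a). Otherwise (1) gives
$$m(T\bar\alpha-\alpha)<\tau,\qquad m(\beta-T\bar\beta)<\tau,\qquad m(\bar\beta-\alpha)>g-\tau .$$
For $1\le j\le J$ we have $0\le F(T^j\alpha)\le T\bar\alpha-\alpha$. Hence (4) yields
$$\|F(T^j\alpha)\|\le H\tau+\eta\|F(T^{j-1}\alpha)\|.$$
It follows that $\|F(\bar\alpha)\|\le H\tau/(1-\eta)+\eta^JW$. The same argument applies to $\bar\beta$, so
$$0\le F(\bar\alpha)\le K\tau e,\qquad -K\tau e\le F(\bar\beta)\le0. \tag{9}$$

Next we move upward by the forced iteration
$$w_0=\bar\alpha,\qquad w_{k+1}=\bar\beta\wedge(Tw_k+\tau e).$$
This sequence is increasing and lies in $[\bar\alpha,\bar\beta]$. Moreover, $Tw_k\le w_{k+1}$ and $w_1\ge\alpha+\tau e$. Put $d_k=w_{k+1}-w_k$ and $D_k=Tw_k-Tw_{k-1}$. By (9), $M(d_0)\le2K\tau$. For $k\ge1$,
$$0\le d_k\le D_k,\qquad D_k-\tau e\le F(w_k)\le d_k. \tag{10}$$

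If $w_k$ is not a lower solution, (10) shows that $m(D_k)<\tau$. By induction, as long as none of $w_1,\dots,w_k$ is a lower solution,
$$M(d_k)\le M(D_k)\le H\tau+\eta M(d_{k-1})\le2K\tau\le g/32. \tag{11}$$

If $M(D_k)\le\tau$, then $Tw_k\le\bar\beta\wedge(Tw_{k-1}+\tau e)=w_k$, so $w_k$ is an upper solution. Suppose that none of $w_1,\dots,w_N$ is an upper solution. Summing (4) and using (1), we obtain
$$(1-\eta)N\tau\le(1-\eta)\sum_{k=1}^NM(D_k)\le H\,m(Tw_N-Tw_0)+M(d_0)\le Hg+2K\tau .$$
Thus $N\le K/\theta+K^2\le2K/\theta$.

Stop at the first $k\ge1$ for which $w_k$ is a lower solution, an upper solution, or satisfies $m(w_k-\alpha)\ge g/2$. We have just shown that $k\le1+2K/\theta$. Since $m(w_{k-1}-\alpha)<g/2$ and $M(d_{k-1})\le g/32$,
$$\tau\le m(w_k-\alpha)\le g/2+g/32 .$$
If $w_k$ is a lower or an upper solution, this inequality and (5) give (a). Otherwise let $z=w_k$. The first two assertions of (8) follow from (10), (11) and the stopping rule.

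It remains to separate $z$ from $\beta$. Let $y=\bar\beta-z\ge0$. We have $T\bar\beta-Tz=y+F(\bar\beta)-F(z)$, so
$$y-3K\tau e\le T\bar\beta-Tz\le y+\tau e .$$
By (4), $M(y)-3K\tau\le H(m(y)+\tau)+\eta M(y)$. Therefore $m(y)\ge M(y)/K-4K\tau$. By (1),
$$M(y)\ge m(\bar\beta-\alpha)-m(z-\alpha)\ge g/4.$$
Finally $4K\tau\le g/(8K)$, and so $m(\beta-z)\ge m(y)\ge g/(8K)$. $\square$

We can now describe the method. Fix $\theta=1/(32K^2)$, start from $[\alpha_0,\beta_0]$, and repeat the following round on the current bracket $[\alpha,\beta]$.

- **(R0)** If $W\le\varepsilon$, return $\alpha$.
- **(R1)** Otherwise, if $W>2Kg$, pass to $[T\alpha,T\beta]$.
- **(R2)** Otherwise apply Lemma 2.2. In case (a), pass to the bracket found. In case (b), apply Lemma 2.1 to $z$. Return the resulting point if it is an $\varepsilon$-solution. If it is not, make it the new lower or upper endpoint.

Apart from evaluations of $T$, the method uses only linear and lattice operations and the functionals $m$ and $M$. It needs no derivative and no continuity.

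**Theorem 2.1** *Assume (2)–(4). Let $0<\varepsilon\le W_0$ and $n=\log(2KW_0/\varepsilon)$. The method constructs lower solutions $\alpha_j$ and upper solutions $\beta_j$ with*
$$\alpha_0\le\alpha_1\le\dots\le\alpha_N\le\beta_N\le\dots\le\beta_1\le\beta_0 ,$$
*and returns an $\varepsilon$-solution in $[\alpha_N,\beta_N]$. It evaluates $T$ at most*
$$C\,(Kn^2+K^5n)$$
*times, where $C$ is an absolute constant.*

**Proof.** The brackets are nested, so neither their widths nor their gaps increase.

After a round (R1), inequality (4) bounds the new width by
$$Hg+\eta W\le\tfrac12(1+\eta)W\le(1-1/K)W.$$
There are therefore at most $1+Kn$ such rounds, each with two evaluations.

At the start of a round (R2) we have $\varepsilon/(2K)<g\le W_0$. In case (a) the gap is multiplied by at most $1-\theta$. In case (b), (8) gives $P(z)\le(2K+H)\tau\le3K\tau$. By Lemma 2.1, the point obtained lies within $3K^2\tau/2\le3g/64$ of $z$, and so it satisfies (6). Either the method stops or the gap is multiplied by at most $3/4$.

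Thus there are at most $1+n/\theta$ rounds (R2), and at most $1+4n$ of them fall under case (b). Each use of Lemma 2.2 costs $O(K^3)$ evaluations. Each use of Lemma 2.1 costs $O(Kn)$, because $P(z)\le W_0$. Adding these costs proves the theorem. $\square$

**Remark 1.** If $T$ is continuous, the method run with $\varepsilon=0$ converges to an exact solution, or stops at one. Indeed, if one use of Lemma 2.1 never ends, its steps are summable and its residuals tend to zero. If there are infinitely many rounds, the widths tend to zero, and the common point of the brackets is fixed by $T$.

For differentiable mappings we replace Lemma 2.1 by a Newton-type process. The derivative $F'$ may be singular, so we add one unknown and one condition. Fix a linear functional $\ell$ with $m\le\ell\le M$. It exists by the Hahn–Banach theorem; in $C(\overline\Omega)$ a point evaluation will do.

**Lemma 2.3** *Let $A:X\to X$ be a positive linear operator such that*
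$$M(Ah)\le H\,m(Ah)+\eta M(h)\quad\text{for all } h\ge0. \tag{12}$$
*Suppose that $A\varphi\le\varphi$ for some $\varphi$ with $e/(2K)\le\varphi\le e$. Then*
$$B:\ker\ell\times\mathbb R\to X,\qquad B(h,\mu)=h-Ah+\mu e,$$
*is bijective, and $\max\{\|h\|,|\mu|\}\le C_1\|B(h,\mu)\|$, where $C_1\ge1$ depends only on $K$.*

**Proof.** From $A^j\varphi\le\varphi$ we get $\|A^j\|\le2K$ for all $j$. Let $\rho=\|B(h,\mu)\|$, and let $t$ be the least number with $h\le t\varphi$. Since $\ell(h)=0$, we have $0\le t\le2K\|h\|$. The element $y=t\varphi-h$ satisfies $y\ge0$, $m(y)=0$ and $M(y)\le3K\|h\|$. Also
$$y-Ay=t(\varphi-A\varphi)+\mu e-B(h,\mu)\ge(\mu-\rho)e .$$
As $Ay\ge0$ and $m(y)=0$, this forces $\mu\le\rho$. Applying the same argument to $(-h,-\mu)$ gives $|\mu|\le\rho$. Hence $\|h-Ah\|\le2\rho$ and $Ay\le y+2\rho e$.

Let $k=\lceil K\log(6K)\rceil$, so that $3K\eta^k\le1/2$. The last two inequalities imply
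$$\|h-A^kh\|\le4Kk\rho,\qquad m(A^jy)\le4Kk\rho\quad(1\le j\le k).$$
Iterating (12), we find
$$M(A^ky)\le4K^2k\rho+\eta^kM(y)\le4K^2k\rho+\tfrac12\|h\|.$$
Now $A^kh\ge-A^ky$, and therefore $h\ge-(8K^2k\rho+\frac12\|h\|)e$. The same holds for $-h$. This proves the estimate with $C_1=16K^2k$.

The operators $sA$, $0\le s\le1$, satisfy the same hypotheses, and the map $B$ corresponding to $s=0$ is bijective. The method of continuity [10, Theorem 5.2] completes the proof. $\square$

By a *Newton-type step* at $u_i$ we mean solving, for $(u_{i+1},\mu_{i+1})\in X\times\mathbb R$, the linear system
$$F(u_i)+F'(u_i)(u_{i+1}-u_i)=\mu_{i+1}e,\qquad \ell(u_{i+1})=\ell(u_i). \tag{13}$$

**Theorem 2.2** *Assume (2)–(4). Suppose that $T$ is continuous on $[\alpha_0,\beta_0]$ and Fréchet differentiable in its interior, with $\|T'(u)-T'(v)\|\le\Lambda\|u-v\|$ for some $\Lambda>0$. Let $\varepsilon$ and $n$ be as in Theorem 2.1. Then nested brackets and an $\varepsilon$-solution in the last one are obtained with at most $C_2n$ evaluations of $T$ and Newton-type steps. The constant $C_2$ depends only on $K$ and $\Lambda W_0$.*

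**Proof.** Use the same method with $\theta=1/(128C_1K^2)$, and put $g_*=1/(4KC_1\Lambda)$. We make one change. In case (b) of (R2), if $g\le g_*$, we replace Lemma 2.1 by the iteration (13), starting from $u_0=z$ and $\mu_0=0$.

Consider such a round. Since $g>0$, the open segment from $\alpha$ to $\beta$ lies in the interior of the bracket. Let
$$A=\int_0^1T'(\alpha+s(\beta-\alpha))\,ds,\qquad\varphi=\frac{\beta-\alpha}{W}.$$
Passing to the limit in (3) and (4) shows that each $T'(u)$ is positive and satisfies (12). So does $A$, because $M$ is convex and $m$ is concave. Moreover,
$$A\varphi=\frac{T\beta-T\alpha}{W}\le\varphi,\qquad \frac{e}{2K}\le\varphi\le e,$$
so Lemma 2.3 applies.

For $u$ in the interior of the bracket, $\|T'(u)-A\|\le\Lambda W\le1/(2C_1)$. The map $(h,\mu)\mapsto h-T'(u)h+\mu e$ on $\ker\ell\times\mathbb R$ therefore has an inverse of norm at most $2C_1$.

Put $\rho_i=\|F(u_i)-\mu_ie\|$, so that $\rho_0\le2K\tau$. As long as the iterates remain in the interior of the bracket, (13) is uniquely solvable and
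$$\|u_{i+1}-u_i\|\le2C_1\rho_i,\qquad \rho_{i+1}\le\tfrac12\Lambda\|u_{i+1}-u_i\|^2\le2C_1^2\Lambda\rho_i^2 .$$
With $q=2C_1^2\Lambda\rho_0\le g/(2g_*)\le1/2$, this gives
$$\rho_i\le q^{2^i-1}\rho_0,\qquad \|u_i-z\|\le4C_1\rho_0\le\frac g{16K}. \tag{14}$$
By (8), (14) and induction, all iterates do remain in the interior, and they satisfy (6).

Stop when $\rho_i\le\varepsilon/2$. If $\mu_i\ge\varepsilon/2$, then $u_i$ is a lower solution. If $\mu_i\le-\varepsilon/2$, it is an upper solution. In the remaining case it is an $\varepsilon$-solution. The round thus has the same outcome as before.

We now count the work. Rounds (R1) and all uses of Lemma 2.2 cost $O(n)$ together. Every round (R2) which does not stop the method multiplies the gap by at most $1-\theta$. Hence at most $1+\theta^{-1}\log^+(W_0/g_*)$ of these rounds have $g>g_*$, and each of them costs $O(n)$.

Number the other rounds (R2) by $j=1,2,\dots$, and put $x=n/\theta$. There are at most $1+x\le2x$ of them. In the $j$th,
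$$q\le\tfrac12(1-\theta)^{j-1}\le\exp(-\theta j).$$
By (14), this round needs at most $1+\log_2(1+x/j)$ Newton-type steps. Their total number is at most
$$\int_0^{2x}\bigl(1+\log_2(1+x/s)\bigr)\,ds=O(x).\qquad\square$$

For the lower bounds we consider deterministic algorithms which know $X$, $\alpha_0$, $\beta_0$ and the constants, and learn about $T$ through queries. A query at $u$ reveals the germ of $T$ at $u$, and hence all derivatives that exist there. Other computations are free. In particular, a Newton-type step counts as one query.

**Theorem 2.3** *There is $c>0$ such that the following hold for all sufficiently small $\varepsilon$.*

*(i) Let $X=\mathbb R^2$, $\alpha_0=-e$ and $\beta_0=2e$. Consider the 2-Lipschitz maps satisfying (2)–(4) with $H=2$ and $\eta=0$. Finding an $\varepsilon$-solution requires at least $c\log^2(1/\varepsilon)$ queries in the worst case.*

*(ii) Let $X=\mathbb R$ and $[\alpha_0,\beta_0]=[0,1]$. Consider the increasing $C^2$ maps satisfying (2) and $|T''|\le1$. Finding an $\varepsilon$-solution requires at least $c\log(1/\varepsilon)$ queries in the worst case.*

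*(iii) In the class of (ii), finding an $\varepsilon$-solution within $1/4$ of the minimal solution requires at least $c\,\varepsilon^{-1/2}$ queries in the worst case.*

**Proof.** (i) We write $(s,t)$ for the vector with components $s+t$ and $s-t$. In these coordinates
$$e=(1,0),\qquad M(s,t)=s+|t|,\qquad m(s,t)=s-|t|.$$
Let $\delta=1/100$, $N=\lceil\varepsilon^{-1/2}\rceil$ and $r_k=200^{-k}/N$. Let $L$ be the largest integer with $\delta r_L>\varepsilon$. Then $L$ has order $\log(1/\varepsilon)$.

*The maps.* Each map is specified by signs $\omega_{i,k}\in\{-1,1\}$, for $i\in\mathbb Z$ and $0\le k<L$, and by an integer $i_*\in\{0,\dots,N-1\}$. Set $\omega_{i,L}=1$ for $i\le i_*$ and $\omega_{i,L}=-1$ for $i>i_*$. Let $\omega_k(s)$ be the piecewise linear function with value $\omega_{i,k}$ at $s=i/N$. With $\chi(x)=\min\{1,(2-2|x|)^+\}$, define
$$\gamma_k(s)=\sum_{j<k}\delta r_j\omega_j(s),\qquad
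\psi_k(s,t)=\delta r_k\,\omega_k(s)\,\chi\Bigl(\frac{t-\gamma_k(s)}{r_k}\Bigr),$$
$$p=\psi_L+\delta\bigl((-s)^+-(s-1)^+\bigr),\qquad q=\sum_{k<L}\psi_k,\qquad T(s,t)=(s+p,\,q).$$

The function $\psi_k$ vanishes outside the closed tube $U_k=\{|t-\gamma_k(s)|\le r_k\}$. The tube $U_{k+1}$ is contained in $\{|t-\gamma_k(s)|<r_k/2\}$, where the $k$th cutoff equals 1. So at almost every point at most one cutoff has a nonzero derivative. Since $|\omega_k'|\le2N$ and $|\gamma_k'|\le3\delta$, all partial derivatives of $p$ and $q$ are bounded by $5\delta$ almost everywhere. In particular, $T$ is 2-Lipschitz.

If $v-u=(\sigma,\sigma')$ with $|\sigma'|\le\sigma$, then $p$ and $q$ each change by at most $\sigma/10$ between $u$ and $v$. Hence
$$0.8\,\sigma\le m(Tv-Tu)\le M(Tv-Tu)\le1.2\,\sigma ,$$
which proves (3) and (4). Also $|q|\le\delta$, $p(-1,0)\ge\delta$ and $p(2,0)\le-\delta$, which proves (2).

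The function $t\mapsto t-q(s,t)$ vanishes at $\gamma_L(s)$ and has slope at least $1/2$. At an $\varepsilon$-solution we therefore have $|t-\gamma_L(s)|\le2\varepsilon\le r_L/2$, and so $\psi_L=\delta r_L\omega_L(s)$. As $|p|\le\varepsilon<\delta r_L$, it follows that
$$i_*<Ns<i_*+1. \tag{15}$$
Different values of $i_*$ thus give disjoint sets of $\varepsilon$-solutions.

*The adversary.* We fix the signs in response to the queries. Each node $i\in\mathbb Z$ carries a counter $\nu_i$, initially zero. The signs already fixed at that node are the $\omega_{i,k}$ with $k<\min\{\nu_i,L\}$. We also keep an interval $I$ of admissible values of $i_*$, initially $\{0,\dots,N-1\}$.

Given a query $(s,t)$, let its *node* $i$ be an integer nearest to $Ns$. The germ of $T$ depends only on the signs at $i-1,i,i+1$. Let the *level* $k$ of the query be the largest of the three counters. Fix arbitrarily all free signs of index less than $\min\{k,L\}$ at these three nodes, and proceed as follows.

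- If $k<L$, give the three signs of index $k$ a common value. The two possible values produce tubes $U_{k+1}$ which are disjoint above $s$, because $\delta r_k>r_{k+1}$. Choose one that misses the query. All $\psi_j$ with $j>k$ then vanish near the query, so the germ is determined.
- If $k\ge L$ and $\operatorname{dist}(i,I)\ge2$, the germ is the same for all $i_*\in I$.
- If $k\ge L$ and $\operatorname{dist}(i,I)\le1$, make a *cut*. Delete from $I$ all integers within $4L+1$ of $i$, and keep the larger remaining interval. The germ is again determined.

In every case, finish by setting the three counters equal to $k+1$.

A query of level $k\ge1$ is preceded by a query of level $k-1$ whose node is within distance 2. A cut at $i$ is therefore preceded by $L$ distinct queries with nodes within $2L$ of $i$. The nodes of different cuts are more than $4L$ apart. Hence $Q$ queries produce at most $Q/L$ cuts.

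After a cut, the number $|I|+8L+3$ is at least half its previous value. So $|I|\ge2$ throughout, provided that
$$Q\le L\log_2\frac N{8L+5}.$$
In that case, by (15), no output is correct for all remaining maps. The right-hand side has order $\log^2(1/\varepsilon)$.

(ii) Fix a smooth monotone transition function which is constant near both ends of its interval, and a small constant $\delta>0$. Treat the output as a last query.

Let $I_0=[0,1]$. At the $j$th query, let $I_j$ be the second or the fourth closed fifth of $I_{j-1}$, chosen so as not to contain the query. Give $F$ the values $\delta25^{-j}$ and $-\delta25^{-j}$ at the left and right endpoints of $I_j$, for each $j\ge0$. On the two components of $I_{j-1}\setminus I_j$, join the endpoint values by rescaled copies of the transition function. At the end, do the same on the last interval.

For small $\delta$ we have $|F'|\le1$ and $|F''|\le1$, so $T$ belongs to the class. After $Q$ queries, the residual at the output is at least $\delta25^{-Q-1}$.

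(iii) Answer according to a function $F$ in the class which equals $2\varepsilon$ on $[0,1/2]$. The output must then exceed $1/2$. After $Q$ queries, some open subinterval of $[0,1/4]$ of length $1/(4Q+4)$ contains no query. If $Q<c\,\varepsilon^{-1/2}$, we can subtract from $F$ a smooth bump of height $2\varepsilon$ supported in this subinterval and remain in the class. The answers do not change, but the minimal solution is now less than $1/4$. $\square$

**Remark 2.** In the class of (i), no fixed number $Q$ of queries locates an exact solution to within $1/4$. To see this, use the same construction with $N=4$ and $L>Q$. No cut occurs, so both $i_*=0$ and $i_*=3$ remain possible. By (15), the corresponding solutions are more than $1/2$ apart.

**Remark 3.** Consider the scheme of [2] for $F(u)=-u(u^2-1)^2$ on $[-1.1,\,1.1]$. Its brackets always contain the solutions $-1,0,1$. Hypotheses (2) and (3) of [2] then force its linear operator to satisfy $-A(\alpha_n,\beta_n)\ge-F'(0)=1$. The distance $x_n$ from either sequence to the corresponding extremal solution therefore obeys $x_{n+1}\ge x_n-5x_n^2$. Thus $x_n\ge1/(10n+10)$, for every admissible choice of $A$.

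Finally we turn to elliptic equations. Let $\Omega\subset\mathbb R^d$ be a bounded $C^2$ domain, let $p>d$, and let
$$\mathcal Lu=-\sum a_{ij}\partial_{ij}u+\sum b_i\partial_iu$$
be uniformly elliptic, with $a_{ij}\in C(\overline\Omega)$ and $b_i\in L^\infty(\Omega)$. No variational structure is required.

**Corollary 2.1** *Let $f:\Omega\times[-R,R]\to\mathbb R$ be bounded, measurable in $x$, and $\lambda$-Lipschitz in $u$, where $\lambda>0$. Let $\alpha,\beta\in W^{2,p}(\Omega)$ satisfy $-R\le\alpha\le\beta\le R$ and*
$$\mathcal L\alpha\le f(\cdot,\alpha),\quad \mathcal L\beta\ge f(\cdot,\beta)\ \text{ in }\Omega,\qquad\alpha\le0\le\beta\ \text{ on }\partial\Omega .$$
*For $0<\varepsilon\le1/2$, one obtains $v\in W^{2,p}(\Omega)$ with*
$$\alpha\le v\le\beta,\qquad v=0\text{ on }\partial\Omega,\qquad\|\mathcal Lv-f(\cdot,v)\|_\infty\le\varepsilon$$
*by solving at most $C\log^2(1/\varepsilon)$ linear Dirichlet problems for the single operator $\mathcal L+\lambda$. The constant $C$ depends only on $\Omega,\mathcal L,\lambda$ and $R$.*

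*Suppose in addition that $f_u$ exists and is $\lambda'$-Lipschitz in $u$, and fix $x_0\in\Omega$. Then $C'\log(1/\varepsilon)$ linear problems suffice, where $C'$ also depends on $\lambda'$. Each is either of the preceding kind or of the form*
$$\mathcal Lw=f(\cdot,u)+f_u(\cdot,u)(w-u)-\mu,\qquad w|_{\partial\Omega}=0,\qquad w(x_0)=u(x_0), \tag{16}$$
*with unknowns $w$ and $\mu\in\mathbb R$.*

**Proof.** Let $G$ be the inverse of $\mathcal L+\lambda$ with zero boundary values. We use two standard facts (see [1] and [10, Chapters 3 and 9]). First, $G$ is bounded from $L^p$ to $W^{2,p}$, and hence compact from $L^p$ to $C^1(\overline\Omega)$. Second, if $h\ge0$ and $h\ne0$, then $Gh$ is positive in $\Omega$ and has a strictly negative outer normal derivative.

Put $e=G1$, so that $\lambda e\le1$ by the maximum principle. Let $X$ consist of the continuous functions $u$ with $|u|\le te$ for some $t$. This is a Banach lattice with unit $e$. By the two facts, $G:L^p\to X$ is compact, and $m(Gh)>0$ whenever $h\ge0$ and $h\neq0$.

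We claim that, for some $H\ge1$ depending only on $G$,
$$M(Gh)\le H\,m(Gh)+\tfrac14\|h\|_\infty\quad\text{for all bounded }h\ge0. \tag{17}$$
Otherwise there are $h_j\ge0$ with $\|h_j\|_\infty=1$ and $M(Gh_j)>j\,m(Gh_j)+1/4$. A subsequence converges weakly in $L^p$ to some $h\ge0$, and then $Gh_j\to Gh$ in $X$. We obtain $M(Gh)\ge1/4$ and $m(Gh)=0$, a contradiction.

Define $Tu=G(f(\cdot,u)+\lambda u)$. By the comparison principle, $\alpha_0=T\alpha$ and $\beta_0=T\beta$ satisfy $\alpha\le\alpha_0\le\beta_0\le\beta$. They form a bracket in $X$ of width at most $4\lambda R$. For $u\le v$ in this bracket, $Tv-Tu=Gh$ with
$$0\le h\le2\lambda(v-u)\le2M(v-u).$$
Thus (3) holds, and (17) gives (4) with $\eta=1/2$.

Theorem 2.1 provides an $\varepsilon/2$-solution $u$; if $W_0<\varepsilon/2$, take $u=\alpha_0$. The function $v=Tu$ satisfies
$$|\mathcal Lv-f(\cdot,v)|=|f(\cdot,u)-f(\cdot,v)+\lambda(u-v)|\le2\lambda|u-v|\le\varepsilon .$$

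Under the additional hypothesis, $T'(u)h=G((f_u(\cdot,u)+\lambda)h)$, and $T'$ is Lipschitz with constant $\lambda'\|e\|_\infty^2$. Apply Theorem 2.2 with $\ell(u)=u(x_0)/e(x_0)$. Since $(\mathcal L+\lambda)e=1$, the step (13) is exactly (16). $\square$
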